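# A Short Proof of Convergence and Convergence Rates for the Inexact Generalized Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Jiang and Li analyzed two inexact versions of the generalized proximal alternating direction method of multipliers (ADMM) for two-block convex programs. One allows summable absolute errors, and the other allows relative errors with square-summable tolerances. We give one short, self-contained proof of their results for both methods: global convergence, the ergodic $O(1/t)$ bound, and the nonergodic $O(1/t)$ bound on the smallest squared residual. As in their analysis, the penalty and proximal matrices are positive definite, the relaxation factor lies in $(0,2)$, and a saddle point must exist. The constants in their theorems are recovered exactly. The main step is to write the coupling terms of the Lagrangian gap so that their bilinear parts telescope before the relaxation factor enters.

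**Key words:** *convex programming, alternating direction method of multipliers, relaxation, inexact subproblems, convergence rate*

**Mathematics Subject Classification:** *90C25, 90C30*

## 1 Introduction

This paper concerns the two-block convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

The functions $\theta_1:\mathbb R^n\to\mathbb R$ and $\theta_2:\mathbb R^p\to\mathbb R$ are convex, the sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^p$ are closed and convex, and $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$ are arbitrary. We assume that the Lagrangian has a saddle point; see Remark 2.1.

The alternating direction method of multipliers (ADMM) [6, 7] treats the two blocks in turn. Eckstein and Bertsekas [4] introduced a relaxation factor $\alpha\in(0,2)$, and proximal terms and inexact subproblems were studied in [9, 13]. Sun, Jiang and Li [16] combined these features in the inexact generalized proximal ADMM (GPADMM). With $r^k:=Ax^{k+1}+By^k-b$, it reads

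$$\begin{cases}
x^{k+1}\approx\arg\min_{x\in\mathcal X}\big\{\theta_1(x)-x^TA^T\lambda^k+\frac12\|Ax+By^k-b\|_H^2+\frac12\|x-x^k\|_G^2\big\},\\[2pt]
y^{k+1}\approx\arg\min_{y\in\mathcal Y}\big\{\theta_2(y)-y^TB^T\lambda^k+\frac12\|\alpha r^k+B(y-y^k)\|_H^2+\frac12\|y-y^k\|_S^2\big\},\\[2pt]
\lambda^{k+1}=\lambda^k-H\big[\alpha r^k+B(y^{k+1}-y^k)\big],
\end{cases}\tag{1.2}$$

where $G$, $S$ and $H$ are symmetric positive definite. Their main result is that (1.2) converges to a saddle point, with ergodic and best-iterate $O(1/t)$ rates. It is proved under an absolute error criterion in [16, Theorems 4.5–4.7] and under a relative one in [16, Theorems 5.4–5.6].

Most of the algebra in [16] goes into a one-step estimate, obtained through two long expansions (Lemmas 3.1 and 4.2 there). Two further lemmas for each criterion and a convergence theorem based on infinite products complete the argument.

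Several other analyses cover parts of this setting. For exact subproblems, rates for a linearized generalized ADMM were obtained in [5]. The prediction-correction technique of He and Yuan [10, 11] obtains one-step estimates by assembling a prediction matrix and a correction matrix and verifying two matrix conditions. Adona, Gonçalves and Melo [1] place the exact form of (1.2) in a hybrid proximal extragradient framework, using an auxiliary sequence and a comparison of consecutive $y$-subproblems. Their inexact method [2] allows errors in the first subproblem only. H. Sun [15] estimates a Lagrangian gap for the exact method, and his basic estimate treats $\alpha<1$ and $\alpha\ge1$ separately. The shortest related argument we know is that of Lu and Yang [12], who view ADMM as a proximal point method. It gives the ergodic rate for the unrelaxed method, and its inexact version assumes a bounded domain.

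We prove all six theorems of [16] by one argument, which has three ingredients.

1. After the two subproblem inequalities are added, the coupling terms form just two products. Multiplying out one of them leaves a telescoping difference and a single inner product with $r^k$. This step involves neither $\alpha$ nor the multiplier update, and it replaces the expansions and matrix verifications mentioned above. The factor $\alpha$ then enters through one square.
2. Both error criteria imply a bound of the same product form, so one use of the arithmetic-geometric mean inequality handles both.
3. The resulting inequality is summed as it stands. It need not be converted into a contraction, and no infinite products appear.

The one-step estimate itself is that of [16]. Our contribution is its short derivation and the joint treatment of the errors. The vector $\lambda+HBy$ used below is the Douglas–Rachford variable of [4]. The splitting of the energy into the square of this vector and a bilinear term occurs, in expanded form, in [15, (2.31)], where it serves to handle varying relaxation factors after the gap estimate has been proved. Here it produces the estimate. The auxiliary point $\bar w^k$ and the averaging argument come from [10]. The error criteria come from [13]; see also [8] for relative errors in the proximal point method.

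Section 2 fixes the notation and Section 3 records three elementary facts. Section 4 states the two algorithms and proves their convergence and rates. Section 5 concludes.

## 2 Preliminaries

### 2.1 Variational Reformulation of (1.1)

Write $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^m$. With $Q(w):=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b)$, define the gap

$$\Gamma(w',w):=\theta(u')-\theta(u)+(w'-w)^TQ(w). \tag{2.1}$$

Written out, this is a difference of two values of the Lagrangian:

$$\Gamma(w',w)=\theta(u')-\theta(u)+(\lambda')^T(Ax+By-b)-\lambda^T(Ax'+By'-b). \tag{2.2}$$

Hence $\Gamma$ is continuous, convex in its first argument, and antisymmetric: $\Gamma(w',w)=-\Gamma(w,w')$. The saddle points of the Lagrangian are the solutions of the variational inequality $\mathrm{VI}(\mathcal W,Q,\theta)$ of [16], that is, the elements of

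$$\mathcal W^*:=\{w^*\in\mathcal W\mid \Gamma(w,w^*)\ge0\ \text{ for all } w\in\mathcal W\}. \tag{2.3}$$

Our standing assumption is $\mathcal W^*\neq\emptyset$.

**Remark 2.1.** The proofs in [16] use the same assumption. It is inferred there from the solvability of (1.1), but that inference needs a constraint qualification. For example, minimize $x_2$ over the closed unit disc subject to $x_1=1$, with a trivial $y$-block. The optimal value $0$ is attained, but the dual function $\lambda-\sqrt{1+\lambda^2}$ is always negative, so there is no saddle point. Convergence to a point of $\mathcal W^*$ requires $\mathcal W^*\ne\emptyset$, so the assumption cannot be weakened.

### 2.2 Some Notations

For a symmetric matrix $N$, let $\|v\|_N^2:=v^TNv$. Throughout, $\alpha\in(0,2)$, the matrices $G,S,H$ are symmetric positive definite, and $K:=\operatorname{diag}(G,S)$. The bounds of [16] are expressed through

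$$P_\alpha:=\begin{pmatrix}G&0&0\\0&S&0\\0&0&(2-\alpha)H^{-1}\end{pmatrix},\qquad
M_\alpha:=\begin{pmatrix}G&0&0\\0&S+\frac1\alpha B^THB&\frac{1-\alpha}{\alpha}B^T\\0&\frac{1-\alpha}{\alpha}B&\frac1\alpha H^{-1}\end{pmatrix}.$$

## 3 Some Preliminary Assertions

For symmetric $N$ and $\tau>0$, expanding $\|a-\tau d\|_N^2$ gives

$$2d^TN(a-d)=\frac1\tau\big(\|a\|_N^2-\|a-\tau d\|_N^2\big)-(2-\tau)\|d\|_N^2. \tag{3.1}$$

The next lemma contains all that we need about $M_\alpha$.

**Lemma 3.1.** *For every $w=(x,y,\lambda)$,*

$$\|w\|_{M_\alpha}^2=\|u\|_K^2+\frac1\alpha\|\lambda+HBy\|_{H^{-1}}^2-2\lambda^TBy. \tag{3.2}$$

*Moreover, $\|w\|_{M_\alpha}^2\ge\|u\|_K^2$, and $M_\alpha$ is positive definite.*

*Proof.* Expanding the square gives (3.2). Its last two terms sum to

$$\Big(\frac1\alpha-\frac12\Big)\|\lambda+HBy\|_{H^{-1}}^2+\frac12\|\lambda-HBy\|_{H^{-1}}^2 .$$

Since $0<\alpha<2$, this is nonnegative, and it is positive when $\lambda\ne0$. □

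We also need a standard fact of quasi-Fejér type (see [3]). We prove it by the familiar device of bounding the largest term (compare [14, Lemma 1]).

**Lemma 3.2.** *Let $a_k,\gamma_k,\delta_k\ge0$ satisfy $\sum_k\gamma_k<\infty$, $\sum_k\delta_k<\infty$ and*

$$a_{k+1}\le a_k+\gamma_ka_{k+1}+\delta_k,\qquad k\ge0. \tag{3.3}$$

*Then $\{a_k\}$ is bounded. If a subsequence tends to $0$, then $a_k\to0$.*

*Proof.* Take any $l$ with $\sum_{k\ge l}\gamma_k\le\frac12$. Given $t\ge l$, let $a_j$ be the largest of $a_l,\dots,a_t$. Summing (3.3) over $l\le k<j$ gives $a_j\le a_l+\frac12a_j+\sum_{k\ge l}\delta_k$. Hence

$$\sup_{t\ge l}a_t\le2a_l+2\sum_{k\ge l}\delta_k .$$

This proves boundedness. For the second claim, let $l\to\infty$ along the subsequence. □

## 4 The Inexact GPADMM with Absolute or Relative Error Control

### 4.1 Algorithms

The two algorithms of [16] share the following steps. We omit the stopping test and study the infinite sequence.

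**Step 0.** Choose $w^0\in\mathcal W$ and tolerances $\nu_k\ge0$, and put $k=0$.

**Step 1.** Determine $x^{k+1}\in\mathcal X$ and $\xi_x^k\in\mathbb R^n$ such that, with $r^k=Ax^{k+1}+By^k-b$ and $\bar\lambda^k:=\lambda^k-Hr^k$,

$$\theta_1(x)-\theta_1(x^{k+1})+(x-x^{k+1})^T\big\{-A^T\bar\lambda^k+G(x^{k+1}-x^k)+\xi_x^k\big\}\ge0,\quad\forall x\in\mathcal X. \tag{4.1}$$

**Step 2.** Determine $y^{k+1}\in\mathcal Y$ and $\xi_y^k\in\mathbb R^p$ such that

$$\theta_2(y)-\theta_2(y^{k+1})+(y-y^{k+1})^T\big\{-B^T\lambda^{k+1}+S(y^{k+1}-y^k)+\xi_y^k\big\}\ge0,\quad\forall y\in\mathcal Y, \tag{4.2}$$

where

$$\lambda^{k+1}:=\lambda^k-H\big[\alpha r^k+B(y^{k+1}-y^k)\big]. \tag{4.3}$$

**Step 3.** Increase $k$ by one and return to Step 1.

The bracket in (4.3) equals $\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By^{k+1}-b$, which is the form used in [16]. The errors are controlled in one of two ways.

**Algorithm 1 (absolute errors):**

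$$\|\xi_x^k\|_{G^{-1}}\le\nu_k,\qquad\|\xi_y^k\|_{S^{-1}}\le\nu_k,\qquad E_1:=\sum_{k=0}^\infty\nu_k<\infty.$$

**Algorithm 2 (relative errors):**

$$\|\xi_x^k\|_{G^{-1}}\le\nu_k\|x^k-x^{k+1}\|_G,\qquad\|\xi_y^k\|_{S^{-1}}\le\nu_k\|y^k-y^{k+1}\|_S,\qquad E_2:=\sum_{k=0}^\infty\nu_k^2<\infty.$$

Put $\xi^k:=(\xi_x^k,\xi_y^k)$ and $\bar w^k:=(x^{k+1},y^{k+1},\bar\lambda^k)\in\mathcal W$, and abbreviate

$$V_k(w):=\|w^k-w\|_{M_\alpha}^2,\qquad
\rho_k:=\|w^k-\bar w^k\|_{P_\alpha}^2=\|u^k-u^{k+1}\|_K^2+(2-\alpha)\|r^k\|_H^2. \tag{4.4}$$

**Remark 4.1.** Squaring and adding the two error bounds shows that both algorithms satisfy

$$\|\xi^k\|_{K^{-1}}^2\le\gamma_k(\delta_k+\sigma\rho_k), \tag{4.5}$$

where

$$(\gamma_k,\delta_k,\sigma)=\begin{cases}(\nu_k,\ 2\nu_k,\ 0)&\text{for Algorithm 1},\\[2pt](2\nu_k^2,\ 0,\ \tfrac12)&\text{for Algorithm 2}.\end{cases} \tag{4.6}$$

The analysis uses only (4.5), with $0\le\sigma<1$ and nonnegative sequences whose sums $E_\gamma:=\sum_k\gamma_k$ and $E_\delta:=\sum_k\delta_k$ are finite.

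### 4.2 Convergence

All three conclusions follow from one inequality.

**Lemma 4.2.** *Let $\{w^k\}$ be generated by Algorithm 1 or 2. For all $w\in\mathcal W$ and $k\ge0$,*

$$2\Gamma(\bar w^k,w)+(1-\sigma)\rho_k\le V_k(w)-V_{k+1}(w)+\gamma_kV_{k+1}(w)+\delta_k. \tag{4.7}$$

*Proof.* Fix $w$ and set

$$z^k:=\lambda^k-\lambda+HB(y^k-y),\qquad c_k:=(\lambda^k-\lambda)^TB(y^k-y).$$

Then (3.2) and (4.3) say that

$$V_k(w)=\|u^k-u\|_K^2+\frac1\alpha\|z^k\|_{H^{-1}}^2-2c_k,\qquad z^{k+1}=z^k-\alpha Hr^k. \tag{4.8}$$

The sum of (4.1) and (4.2) is

$$\theta(u^{k+1})-\theta(u)\le(\bar\lambda^k)^TA(x^{k+1}-x)+(\lambda^{k+1})^TB(y^{k+1}-y)+q_k+e_k,$$

where $q_k:=(u^k-u^{k+1})^TK(u^{k+1}-u)$ is the proximal term and $e_k:=(u-u^{k+1})^T\xi^k$ is the error term. Inserting this in (2.2) gives

$$\begin{aligned}
\Gamma(\bar w^k,w)-q_k-e_k
&\le(\bar\lambda^k-\lambda)^T(Ax^{k+1}+By-b)+(\lambda^{k+1}-\lambda)^TB(y^{k+1}-y)\\
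&=(\lambda^k-\lambda-Hr^k)^T\big(r^k-B(y^k-y)\big)+c_{k+1}\\
&=(r^k)^T(z^k-Hr^k)-c_k+c_{k+1}.
\end{aligned} \tag{4.9}$$

Apply (3.1) with $(N,\tau,a,d)=(H^{-1},\alpha,z^k,Hr^k)$ and with $(K,1,u^k-u,u^k-u^{k+1})$:

$$\begin{aligned}
2(r^k)^T(z^k-Hr^k)&=\frac1\alpha\big(\|z^k\|_{H^{-1}}^2-\|z^{k+1}\|_{H^{-1}}^2\big)-(2-\alpha)\|r^k\|_H^2,\\
2q_k&=\|u^k-u\|_K^2-\|u^{k+1}-u\|_K^2-\|u^k-u^{k+1}\|_K^2.
\end{aligned}$$

By (4.4) and (4.8), twice (4.9) therefore reads

$$2\Gamma(\bar w^k,w)+\rho_k\le V_k(w)-V_{k+1}(w)+2e_k. \tag{4.10}$$

Finally, $\|u^{k+1}-u\|_K^2\le V_{k+1}(w)$ by Lemma 3.1. The Cauchy–Schwarz inequality and (4.5) thus give

$$2e_k\le2\sqrt{\gamma_kV_{k+1}(w)\,(\delta_k+\sigma\rho_k)}\le\gamma_kV_{k+1}(w)+\delta_k+\sigma\rho_k,$$

and (4.7) follows. □

**Theorem 4.3.** *If $\mathcal W^*\ne\emptyset$, every sequence $\{w^k\}$ generated by Algorithm 1 or 2 converges to a point of $\mathcal W^*$, and $\{\bar w^k\}$ has the same limit.*

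*Proof.* Let $w^*\in\mathcal W^*$ be arbitrary. Since $\Gamma(\bar w^k,w^*)\ge0$, inequality (4.7) shows that $a_k=V_k(w^*)$ satisfies (3.3). Hence $C_{w^*}:=\sup_k\|w^k-w^*\|_{M_\alpha}$ is finite, and summing (4.7) gives

$$(1-\sigma)\sum_{k=0}^\infty\rho_k\le V_0(w^*)+C_{w^*}^2E_\gamma+E_\delta. \tag{4.11}$$

In particular $u^k-u^{k+1}\to0$ and $r^k\to0$. So $\bar w^k-w^k\to0$ and, by (4.3), $w^{k+1}-w^k\to0$.

Choose a subsequence of the bounded sequence $\{w^k\}$ with a limit $w^\infty\in\mathcal W$. Along it, $\bar w^k$ and $w^{k+1}$ also tend to $w^\infty$. For each fixed $w\in\mathcal W$, the right side of (4.7) then tends to $0$, so $\Gamma(w^\infty,w)\le0$. By antisymmetry, $w^\infty\in\mathcal W^*$.

We may therefore take $w^*=w^\infty$ above. A subsequence of $\{V_k(w^\infty)\}$ tends to $0$, so Lemma 3.2 gives $w^k\to w^\infty$. □

This proves [16, Theorems 4.5 and 5.4].

### 4.3 Ergodic Worst-case $O(1/t)$ Convergence Rate

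**Theorem 4.4.** *Let $\{w^k\}$ be generated by Algorithm 1 or 2, and let $\bar w_t:=\frac1{t+1}\sum_{k=0}^t\bar w^k$ for $t\ge0$. Then $\bar w_t\in\mathcal W$ and, for all $w\in\mathcal W$,*

$$\theta(\bar u_t)-\theta(u)+(\bar w_t-w)^TQ(w)\le\frac1{2(t+1)}\Big[V_0(w)+\sum_{k=0}^t\big(\gamma_kV_{k+1}(w)+\delta_k\big)\Big]. \tag{4.12}$$

*Proof.* The set $\mathcal W$ and the function $\Gamma(\cdot,w)$ are convex. So $\bar w_t\in\mathcal W$, and the left side, which is $\Gamma(\bar w_t,w)$, is at most $\frac1{t+1}\sum_{k=0}^t\Gamma(\bar w^k,w)$. Now sum (4.7) over $k=0,\dots,t$ and use $\rho_k\ge0$ and $V_{t+1}(w)\ge0$. □

By (4.6), the right side of (4.12) equals

$$\frac1{2(t+1)}\Big[\|w-w^0\|_{M_\alpha}^2+\sum_{k=0}^t\nu_k\big(\|w-w^{k+1}\|_{M_\alpha}^2+2\big)\Big]\qquad\text{for Algorithm 1},$$

$$\frac1{t+1}\Big[\frac12\|w-w^0\|_{M_\alpha}^2+\sum_{k=0}^t\nu_k^2\|w-w^{k+1}\|_{M_\alpha}^2\Big]\qquad\text{for Algorithm 2}.$$

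These are the bounds of [16, Theorems 4.6 and 5.5].

The rate is read off as in [16]. When $\mathcal W^*\ne\emptyset$, Theorem 4.3 provides a common bound $D$ for all $\|w^k\|_{M_\alpha}$ and $\|\bar w^k\|_{M_\alpha}$. If $w\in\mathcal W$ and $\|w-\bar w_t\|_{M_\alpha}\le1$, then $V_k(w)\le(1+2D)^2$ for every $k$. Uniformly over such $w$, we obtain

$$\Gamma(\bar w_t,w)\le\frac{(1+2D)^2(1+E_\gamma)+E_\delta}{2(t+1)}.$$

### 4.4 Nonergodic Worst-case $O(1/t)$ Convergence Rate

**Theorem 4.5.** *Let $\{w^k\}$ be generated by Algorithm 1 or 2, and let $w^*\in\mathcal W^*$. Then $C_{w^*}=\sup_k\|w^k-w^*\|_{M_\alpha}$ is finite and, for all $t\ge0$,*

$$\min_{0\le k\le t}\|w^k-\bar w^k\|_{P_\alpha}^2\le\frac1{t+1}\cdot
\begin{cases}
\|w^0-w^*\|_{M_\alpha}^2+(C_{w^*}^2+2)E_1&\text{for Algorithm 1},\\[3pt]
2\|w^0-w^*\|_{M_\alpha}^2+4C_{w^*}^2E_2&\text{for Algorithm 2}.
\end{cases}$$

*Proof.* Finiteness was shown in the proof of Theorem 4.3. Insert (4.6) in (4.11) and use $(t+1)\min_{k\le t}\rho_k\le\sum_{k\ge0}\rho_k$. □

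These are the bounds of [16, Theorems 4.7 and 5.6].

To see why $\rho_k$ serves as a residual, suppose that $\rho_k=0$. Then $w^k=\bar w^k=w^{k+1}$, and (4.10) gives $\Gamma(w^k,w)\le\|\xi^k\|_{K^{-1}}\|u-u^k\|_K$ for all $w\in\mathcal W$. For Algorithm 1 the factor $\|\xi^k\|_{K^{-1}}$ is at most $\sqrt2\,\nu_k$. For Algorithm 2 it vanishes, so $w^k\in\mathcal W^*$.

## 5 Conclusions

Under the hypotheses used in [16], the convergence and both rates of the inexact GPADMM follow from the single inequality (4.7), for absolute and relative errors alike and with unchanged constants. The computation specific to ADMM is the three-line display (4.9). The relaxation factor and the proximal terms are handled by the same expansion of a square, and the two error criteria differ only in the parameters (4.6).
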